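# On the ordering of stick-breaking weights with exchangeable length variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far from decreasing order the weights of a stick-breaking process can be when its length variables are exchangeable and $(0,1)$-valued. We identify all possible laws of the set of ascents of the weights, and derive lower bounds for the probability $P_n$ that the first $n$ weights decrease. For $\mathsf{Be}(a,b)$ marginals with $b\le1$ we construct a process that minimizes every $P_n$ at once. When the length variables are driven by a Dirichlet process with any diffuse base measure, we determine $P_n$ up to a factor that depends only on the total mass. For the base measure $\mathsf{Be}(1,\theta)$, $P_n$ is a power of $n$ times a correction of order $1$, $(\log n)^{1/3}$ or $(\log n)^{-5/6}\exp\{c(\log n)^{1/3}\}$, according as $\theta<1$, $\theta=1$ or $\theta>1$.

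## 1 Introduction

Many Bayesian non-parametric priors are discrete random probability measures with weights of the form

$$w_1=v_1,\qquad w_j=v_j\prod_{i<j}(1-v_i),\quad j\ge2,\tag{1}$$

for a sequence of length variables $(v_i)_{i\ge1}$. Independent $\mathsf{Be}(1,\theta)$ lengths give the Dirichlet process (Ferguson, 1973; Sethuraman, 1994), with its weights in size-biased order. Identical lengths give the Geometric process (Fuentes-García et al., 2010), with its weights in decreasing order. The order matters for methods that work with the labels of the components (Mena and Walker, 2015).

Gil-Leyva and Mena (2023), hereafter GM, placed both models in the class of exchangeable stick-breaking processes (ESBs), where $(v_i)_{i\ge1}$ is exchangeable. They showed that if the lengths are sampled from a species sampling process, the tie probability $\rho=\mathbb P[v_1=v_2]$ interpolates between independent and identical lengths. Their Theorem 4.3 shows that $\mathbb P[w_j\ge w_{j+1}]$ is affine in $\rho$, and computes the conditional probability of this event given the past. For Markov lengths, Gil-Leyva et al. (2026, Proposition 2.5) characterized the weight sequences that are almost surely decreasing. As far as we know, neither the range nor the rate of decay of

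$$P_n=\mathbb P[w_1\ge w_2\ge\cdots\ge w_n]$$

has been determined for ESBs.

This paper examines how far GM's ordering theorem extends beyond two weights. We first describe all laws that the pattern of ascents of an ESB can have. This yields a lower bound for $P_n$ in terms of $\rho$, which is optimal when $1/\rho$ is an integer. Next we find the least ordered ESB with given $\mathsf{Be}(a,b)$ marginals, for $b\le 1$. With uniform marginals it has $P_2=\pi^2/6-1$, whereas every species sampling driven model has $P_2\ge\log2$. Our main result is the exact order of $P_n$ for Dirichlet driven lengths, GM's principal example. For the base measure $\mathsf{Be}(1,\theta)$ it shows a phase transition at $\theta=1$.

The starting point is that the event defining $P_n$ is a persistence event for a moving average of the variables $1/v_i$. Such events have been studied for independent innovations, where the decay is exponential or faster (Majumdar and Dhar, 2001; Aurzada et al., 2021; Aurzada and Raschel, 2025). For Dirichlet driven lengths the decay is instead governed by small values of a quadratic functional of the directing measure. Our description of ascent patterns uses two known ideas. One is that a stationary one-dependent binary process is determined by its run probabilities, which can be treated as elementary symmetric functions (Borodin et al., 2010, Section 4). The other is the real-rootedness theorem of Chudnovsky and Seymour (2007); the case we need goes back to Gasharov (1996) and Stanley (1998).

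Section 2 fixes the notation. Section 3 treats general ESBs, and Section 4 those driven by a species sampling process. Section 5 gives the rates for Dirichlet, Pitman–Yor and normalized inverse-Gaussian directing measures, and Section 6 compares them. Proofs are in the appendix.

## 2 Preliminaries

Throughout, $(v_i)_{i\ge1}$ is exchangeable with values in $(0,1)$, and the weights are given by (1). The lengths are i.i.d. given their directing random measure $\nu$, and their marginal law is $\nu_0=\mathbb E[\nu]$. Define

$$\mathcal A=\{j\ge1:w_j<w_{j+1}\},\qquad N=\inf\mathcal A,$$

so that $P_n=\mathbb P[N\ge n]$.

Put $y_i=1/v_i$. Let $\eta$ and $\eta_0$ be the images of $\nu$ and $\nu_0$ under $v\mapsto1/v$, and let $F$ be the distribution function of $\eta_0$. Since $w_j<w_{j+1}$ means $v_j<v_{j+1}(1-v_j)$,

$$j\in\mathcal A\iff y_{j+1}<y_j-1.\tag{2}$$

For diffuse $\nu_0$ we write

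$$q(y)=F(y+1)-F(y),\qquad Q=\max_y q(y).$$

We call $\nu$ a species sampling process if $\nu=\sum_i r_i\delta_{\xi_i}+(1-\sum_ir_i)\nu_0$, where $\nu_0$ is diffuse and the $\xi_i$ are i.i.d. from $\nu_0$, independently of the masses $r_i$. In that case, given the pattern of ties among $v_1,\dots,v_n$, the distinct values are i.i.d. from $\nu_0$ (Pitman, 2006).

For a non-negative summable sequence $p$, let

$$e_k(p)=\sum_{i_1<\dots<i_k}p_{i_1}\cdots p_{i_k},\qquad h_k(p)=\sum_{i_1\le\dots\le i_k}p_{i_1}\cdots p_{i_k},\qquad s_k(p)=\sum_ip_i^k.$$

We use the classical identities

$$n!\,h_n(p)=\sum_{\pi\in S_n}\ \prod_{c\text{ cycle of }\pi}s_{|c|}(p)=\mathbb E\Big[\Big(\sum_ip_i\mathcal E_i\Big)^n\Big],\tag{3}$$

where the $\mathcal E_i$ are independent standard exponential variables. Let $\nabla$ be the set of sequences $p_1\ge p_2\ge\dots\ge0$ with sum one.

The relation $\asymp$ means that the ratio of the two sides stays between two positive constants for large values of the argument. These constants may depend on the model.

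## 3 Ordering of the weights for exchangeable length variables

Our first result says that the weights of an ESB rise and fall like the labels in a sample from a random discrete distribution.

**Theorem 3.1.**

i) For every ESB there is a $\nabla$-valued measurable function $p$ of $\nu$ with the following property. Given $\nu$, the set $\mathcal A$ is distributed as $\{j:d_j<d_{j+1}\}$, where $d_1,d_2,\dots$ are i.i.d. from $\sum_ip_i\delta_i$. In particular, $P_n=\mathbb E[h_n(p)]$.

ii) The law of $\mathcal A$ determines the law of $p$, and every law on $\nabla$ arises from some ESB.

The number $\sigma=2P_2-1$ is therefore the tie probability of the labels. By (2) and (3),

$$\sigma=\mathbb E[s_2(p)]=\mathbb P[|y_1-y_2|\le1].\tag{4}$$

The next statement measures how much the ordering of two weights says about the ordering of $n$ weights.

**Corollary 3.2.** For every ESB and every $n\ge2$,

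$$\prod_{j=1}^{n-1}\frac{1+j\sigma}{1+j}\ \le\ P_n\ \le\ \sigma+\frac{1-\sigma}{n!}.$$

The lower bound is attained whenever $1/\sigma$ is an integer. For every $\sigma\in(0,1]$, the upper bound is the supremum of $P_n$ over ESBs with that value of $\sigma$.

In applications one usually fixes the marginal law of the lengths. The Geometric process then maximizes $P_n$. We now look for the opposite extreme.

**Theorem 3.3.** Let $m=(m_i)_{i\ge1}$, with $m_i=\nu_0\big([\tfrac1{i+1},\tfrac1i)\big)$.

i) Every ESB with marginal law $\nu_0$ satisfies $P_n\ge h_n(m)$ for all $n$.

ii) If $\nu_0=\mathsf{Be}(a,b)$ with $a>0$ and $0<b\le1$, there is an ESB with marginal law $\nu_0$ such that $P_n=h_n(m)$ for all $n$.

For uniform marginals, $m_i=1/\{i(i+1)\}$, and the minimizer is directed by

$$\nu=\sum_{i\ge1}\frac1{i(i+1)}\,\delta_{(1-U)/i+U/(i+1)},\qquad U\sim\mathsf{Unif}(0,1).$$

It is proper and has full support, by Corollary 3.2 of GM. Since $s_2(m)=\pi^2/3-3$, the optimal bound for uniform marginals is

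$$\mathbb P[w_j\ge w_{j+1}]\ge\frac{\pi^2}6-1\approx0.645.$$

GM's Theorem 4.3 and Remark 5.3 give the minimum $\log2\approx0.693$ among species sampling driven models, attained by the Dirichlet process. So the Dirichlet process is not the least ordered ESB with these marginals.

## 4 Bounds for species sampling driven length variables

By (4), $\sigma\ge\rho$. Corollary 3.2 therefore gives a bound that is free of the base measure.

**Corollary 4.1.** If $\nu$ is a species sampling process with tie probability $\rho$, then

$$P_n\ge\prod_{j=1}^{n-1}\frac{1+j\rho}{1+j}.$$

If $1/\rho$ is an integer, the right side is the infimum of $P_n$ over all such models, even when the base measure is restricted to the family $\mathsf{Be}(1,\theta)$, $\theta>0$.

For a given model, $P_n$ can be much larger. Its decay is governed by the lower tail of $L_n$, the number of distinct values among $v_1,\dots,v_n$.

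**Theorem 4.2.** Let $\nu$ be a species sampling process. Fix $x\in\mathbb R$ and put $\delta=\min\{F(x-1),1-F(x+1)\}$. For every $n\ge2$,

$$\mathbb E\big[Q^{L_n}\big]\ \le\ P_n\ \le\ 2\,\mathbb E\big[(1-\delta/2)^{L_{\lfloor n/2\rfloor}}\big].$$

For any Beta base measure, $x=3$ gives $\delta>0$. These bounds will be enough for the Pitman–Yor process. For a Dirichlet process they are different powers of $n$, and a finer argument is needed.

## 5 Examples

### 5.1 Dirichlet driven length variables

Here $\nu$ is a Dirichlet process with total mass $\beta>0$ and diffuse base measure $\nu_0$, so that $\rho=1/(1+\beta)$.

#### 5.1.1 General base measures

Let $T_0=0$, and let $T_1<T_2<\cdots$ be the points of a unit rate Poisson process. Independently, let $Y_0,Y_1,\dots$ be i.i.d. from $\eta_0$. Define

$$\tau=\inf\{T_i+T_j:\ i,j\ge0,\ |Y_i-Y_j|>1\},\qquad R(t)=\mathbb P[\tau>t],$$

with $\inf\emptyset=\infty$. The law of $\tau$ does not involve $\beta$.

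**Theorem 5.1.**

i) There is a finite $C_\beta$, depending only on $\beta$, such that for every diffuse $\nu_0$ and every $n\ge1$,

$$C_\beta^{-1}R(\beta\log n)\le P_n\le C_\beta R(\beta\log n).$$

ii) For fixed $\nu_0$ and $t>0$, $\ \mathbb P[\beta\log N>t]\to R(t)$ as $\beta\to0$.

iii) For $s>Q-1$,

$$\int_0^\infty e^{-st}R(t)\,dt=\int\frac1{s+1-q(y)}\exp\Big\{\int_{y-1}^y\frac{\eta_0(dx)}{s+1-q(x)}\Big\}\,\eta_0(dy).$$

iv) For fixed $\beta$ and $\nu_0$, $\ P_n=n^{-\beta(1-Q)+o(1)}$.

GM's Corollary 4.2 implies that the weights converge in law to the decreasing Geometric weights as $\beta\to0$. Part (ii) says how long the decreasing order lasts: the first ascent occurs at an index of about $e^{\tau/\beta}$, on the logarithmic scale.

#### 5.1.2 Beta base measures

Let $\nu_0=\mathsf{Be}(1,\theta)$. On $(1,\infty)$, the distribution function and density of $\eta_0$ are

$$F(y)=(1-1/y)^\theta,\qquad f(y)=\theta(y-1)^{\theta-1}y^{-\theta-1}.$$

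For $\theta>1$, the equation $f(y)=f(y+1)$ has a unique root $y_*>1$, and $Q=q(y_*)$; see Appendix C.7. In that case set

$$c_\theta=3\left(\frac{\pi^2f(y_*)^2}{2\{f'(y_*)-f'(y_*+1)\}}\right)^{1/3}>0.$$

**Theorem 5.2.** For fixed $\beta,\theta>0$, as $n\to\infty$,

$$P_n\asymp\begin{cases}n^{-\beta(1-2^{-\theta})},&\theta<1,\\[3pt] n^{-\beta/2}(\log n)^{1/3},&\theta=1,\\[3pt] n^{-\beta(1-Q)}(\log n)^{-5/6}\exp\{c_\theta(\beta\log n)^{1/3}\},&\theta>1.\end{cases}$$

The simplest way to get $n$ ordered weights is to put all of $y_1,\dots,y_n$ in a fixed unit interval of mass $Q$. This has probability $(\beta Q)_n/(\beta)_n\asymp n^{-\beta(1-Q)}$, where $(x)_n$ is the rising factorial. Theorem 5.2 shows that this event accounts for a non-vanishing fraction of $P_n$ exactly when $\theta<1$.

### 5.2 Other directing measures

Two further examples in GM are covered by Theorem 4.2.

**Corollary 5.3.** Let $\nu_0$ be a Beta distribution.

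i) If $\nu$ is a Pitman–Yor process with parameters $0<\alpha<1$ and $\beta>-\alpha$, then $P_n\asymp n^{-\alpha-\beta}$.

ii) If $\nu$ is a normalized inverse-Gaussian process, then $-\log P_n\asymp n^{1/3}$.

The Pitman–Yor exponent does not depend on the Beta parameters. For $\beta>0$ it tends to $\beta$ as $\alpha\downarrow0$, while the Dirichlet exponent is $\beta(1-Q)$. The exponent is thus discontinuous at $\alpha=0$.

## 6 Illustrations

Take a uniform base measure, so that $Q=1/2$, and fix $\rho=1/3$. By GM's formula, all the models below have $P_2=(1+2\log2)/3\approx0.795$.

| Directing measure $\nu$ | Behaviour of $P_n$ |
|---|---|
| $\frac13(\delta_{\xi_1}+\delta_{\xi_2}+\delta_{\xi_3})$ | $P_n\ge1/8$ |
| Pitman–Yor, $0<\alpha<1$, $\beta=2-3\alpha$ | $P_n\asymp n^{-2(1-\alpha)}$ |
| Dirichlet, $\beta=2$ | $P_n\asymp n^{-1}(\log n)^{1/3}$ |
| Normalized inverse-Gaussian with $\rho=1/3$ | $-\log P_n\asymp n^{1/3}$ |
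| $3^{-1/2}\delta_{\xi_1}+(1-3^{-1/2})\nu_0$ | $-\log P_n\asymp n$ |

The first row follows from Theorem 4.2, because $L_n\le3$. The last follows from Corollary 4.1 and Theorem 4.2, because $L_n$ dominates a binomial variable with parameters $n$ and $1-3^{-1/2}$. Models with the same base measure and tie probability can therefore differ greatly over long stretches of weights.

For the third regime of Theorem 5.2, take $\theta=2$. Then $y_*$ is the real root of $2y^3-2y-1$, which gives $y_*\approx1.191$, $Q\approx0.270$ and $c_2\approx2.1$.

## 7 Final comments

Theorem 5.2 gives the order of $P_n$, but not an asymptotic constant. The bound in Theorem 3.3 holds for all marginals, but we have not found a minimizer for $\mathsf{Be}(1,\theta)$ with $\theta>1$. Finally, Theorem 3.1 concerns adjacent weights only. Comparing distant weights involves the intermediate lengths, so the reduction (2) does not apply.

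## Appendix

## A Factorization of run probabilities

For a probability measure $\eta$ on $(1,\infty)$, put $a_0(\eta)=a_1(\eta)=1$ and

$$a_k(\eta)=\eta^{\otimes k}\{y_{j+1}<y_j-1\text{ for all }j<k\}.$$

We use the following theorem of Chudnovsky and Seymour (2007). Suppose that no vertex of a finite graph has three pairwise non-adjacent neighbours, and let $i_k$ count its independent sets of size $k$. Then all roots of $\sum_{k\ge0}i_kz^k$ are real.

**Lemma A.1.** There is a unique $p\in\nabla$ such that $a_k(\eta)=e_k(p)$ for all $k$. It depends measurably on $\eta$.

*Proof.* Let $\overline\nabla$ be the set of decreasing non-negative sequences with sum at most one. It is compact in the product topology. Define functions $\tilde e_k$ on $\overline\nabla$ by

$$\sum_{k\ge0}\tilde e_k(p)z^k=e^{(1-s_1(p))z}\prod_i(1+p_iz).$$

Near zero, the logarithm of the right side is $z+\sum_{r\ge2}(-1)^{r-1}s_r(p)z^r/r$. Hence $\tilde e_k$ is a polynomial in $s_2,\dots,s_k$, and these are continuous because $p_i\le1/i$. The zeros of the right side determine $p$. Thus $p\mapsto(\tilde e_k(p))_k$ is a homeomorphism from $\overline\nabla$ onto a compact set $\mathcal K$.

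Sample $y_1,y_2,\dots$ independently from $\eta$, and join distinct $i,j\le n$ when $|y_i-y_j|\le1$. Three points at mutual distances above one cannot all lie within distance one of a fourth point. So the quoted theorem applies. The roots are negative, $i_0=1$ and $i_1=n$, whence

$$\sum_ki_k(z/n)^k=\prod_i\big(1+p^{(n)}_iz\big)\quad\text{for some }p^{(n)}\in\nabla.$$

Therefore $(i_k/n^k)_k\in\mathcal K$. A given set of $k$ vertices is independent with probability $k!\,a_k(\eta)$. By the strong law for U-statistics, almost surely $i_k/n^k\to a_k(\eta)$ for every $k$. Since $\mathcal K$ is closed, $a_k(\eta)=\tilde e_k(p)$ for a unique $p\in\overline\nabla$, which is measurable in $\eta$.

It remains to show that $s_1(p)=1$. Put $x_i=\eta((i,i+1])$. Points at distance above one lie in different unit intervals, so $a_k(\eta)\le e_k(x)$. Hence $e^{(1-s_1(p))z}\le\prod_i(1+x_iz)$ for $z>0$, that is,

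$$1-s_1(p)\le\sum_i z^{-1}\log(1+x_iz).$$

The right side tends to zero as $z\to\infty$, by dominated convergence. ∎

## B The gamma process and the time $\tau$

Fix $\beta>0$ and a diffuse $\eta_0$, and let $(T_i,Y_i)$ be as in Section 5.1.1. Put $E_1(x)=\int_x^\infty u^{-1}e^{-u}du$ and $J_i=E_1^{-1}(T_i/\beta)$. Then $G=\sum_{i\ge1}J_i\delta_{Y_i}$ is a gamma process with shape measure $\beta\eta_0$ (Ferguson and Klass, 1972). It has independent increments, and for $\phi\ge0$,

$$\mathbb E\,e^{-\int\phi\,dG}=\exp\Big\{-\beta\int\log(1+\phi)\,d\eta_0\Big\}.\tag{5}$$

Since $|E_1(x)+\log x|\le1$ on $(0,1]$,

$$J_i\ge e^{-1-T_i/\beta},\qquad\text{and}\qquad J_i\le e^{1-T_i/\beta}\ \text{ if }T_i\ge\beta.\tag{6}$$

Let $\varepsilon_\beta$ be the probability that a $\mathsf{Ga}(1+\beta,1)$ variable is at most one. Define

$$A(s)=G((-\infty,s)),\qquad M(s)=\max\{e^{-T_i/\beta}:i\ge1,\ Y_i<s\},$$

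with $\max\emptyset=0$. The next lemma lets us replace sums by maxima. It rests on a process version of the classical beta-gamma identity.

**Lemma B.1.** Let $\Psi\ge0$ be a measurable functional of paths that is non-increasing for the pointwise order. Then $\mathbb E[\Psi(A)]\ge\varepsilon_\beta\,\mathbb E[\Psi(M)]$.

*Proof.* Let $H(s)=\mathcal E+A'(s)$, where $\mathcal E$ is standard exponential, $A'$ is a copy of $A$, and $\mathcal E,A',M$ are independent. We claim that $A$ and $MH$ have the same law.

Both processes are left-continuous and vanish where $F=0$. So it suffices to compare them at points $s_1<\dots<s_k$ with $b_l=\beta F(s_l)>0$.

For each $X\in\{A,H,M\}$, the ratios $X(s_l)/X(s_{l+1})$, $l<k$, and the value $X(s_k)$ are mutually independent. For $A$ and $H$ this is the usual beta-gamma independence. For $M$ it follows from the lack of memory of the Poisson process. Indeed, given $M(s_{l+1}),\dots,M(s_k)$, the first mark below $s_{l+1}$ is also below $s_l$ with probability $b_l/b_{l+1}$. In that case the ratio is one, and otherwise it is $\mathsf{Be}(b_l,1)$.

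Write $b=b_l$ and $b'=b_{l+1}$. For $r>0$, the $r$th moments of the $l$th ratios of $A$, $H$ and $M$ are, respectively,

$$\frac{\Gamma(b+r)\Gamma(b')}{\Gamma(b)\Gamma(b'+r)},\qquad\frac{\Gamma(b+1+r)\Gamma(b'+1)}{\Gamma(b+1)\Gamma(b'+1+r)},\qquad\frac{b(b'+r)}{b'(b+r)}.$$

The first is the product of the other two. The same holds for the terminal values, whose laws are $\mathsf{Ga}(b_k,1)$, $\mathsf{Ga}(b_k+1,1)$ and $\mathsf{Be}(b_k,1)$. This proves the claim.

The event $\{H(\infty)\le1\}$ has probability $\varepsilon_\beta$ and is independent of $M$. On it $MH\le M$, and the lemma follows. ∎

**Lemma B.2.** For $t\in\mathbb R$ and $u\ge0$,

$$R(t+u)\ge e^{-u}R(t).\tag{7}$$

Let $g_y(t)=e^{-(1-q(y))t}$, and let $*$ denote convolution on $(0,\infty)$. For $t>0$,

$$R(t)=\sum_{k\ge1}\frac1{k!}\int_{\max y_i-\min y_i\le1}(g_{y_1}*\cdots*g_{y_k})(t)\,\eta_0(dy_1)\cdots\eta_0(dy_k).\tag{8}$$

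*Proof.* Given $T_1>u$, the points $T_i-u$, $i\ge1$, again form a unit rate Poisson process. Every pair in the definition of $\tau$ contains a positive index. This gives (7).

For (8), let $\ell(u)=\min\{Y_i:i\ge0,\ T_i\le u\}$. Then $\tau>t$ if and only if

$$Y_j\le\ell(t-T_j)+1\quad\text{for every }j\ge0\text{ with }T_j\le t.$$

For $j=0$ this says $\ell(t)\ge Y_0-1$, which implies the condition for all $j$ with $Y_j\le Y_0$. Given $Y_0$, the points with marks above $Y_0$ are independent of $\ell$. Hence

$$R(t)=\mathbb E\Big[\mathbf 1\{\ell(t)\ge Y_0-1\}\exp\Big\{-\int_0^t\big(1-F(\ell(u)+1)\big)du\Big\}\Big].$$

The process $\ell$ is Markov, and jumps from $y$ into $dy'$, $y'<y$, at rate $\eta_0(dy')$. Its total jump rate $F(y)$ and the killing rate $1-F(y+1)$ add up to $1-q(y)$. Summing over the states visited up to time $t$, we get

$$R(t)=\sum_{k\ge1}\int_{y_1>\dots>y_k\ge y_1-1}(g_{y_1}*\cdots*g_{y_k})(t)\,\eta_0(dy_1)\cdots\eta_0(dy_k).\tag{9}$$

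Since the integrand is symmetric and $\eta_0$ is diffuse, this equals (8). ∎

## C Proofs of the main results

### C.1 Proof of Theorem 3.1

Take $p$ from Lemma A.1. Let $B\subset\mathbb N$ be finite, with maximal blocks of consecutive integers of sizes $k_1-1,\dots,k_r-1$. By (2), different blocks involve disjoint sets of lengths. Therefore

$$\mathbb P[B\subseteq\mathcal A\mid\nu]=\prod_{l=1}^ra_{k_l}(\eta)=\prod_{l=1}^re_{k_l}(p).$$

The set $\{j:d_j<d_{j+1}\}$ has the same inclusion probabilities. Inclusion–exclusion proves (i).

The law of $\mathcal A$ thus determines all mixed moments of the variables $\tilde e_k(p)$. The functions $\tilde e_k$ are continuous and separate the points of $\overline\nabla$. By the Stone–Weierstrass theorem, these moments determine the law of $p$.

Finally, given a random $p\in\nabla$, take $\nu=\sum_ip_i\delta_{1/(2i)}$. The atoms of $\eta$ are at mutual distances at least two, so $a_k(\eta)=e_k(p)$. ∎

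### C.2 Proof of Corollary 3.2

For $p\in\nabla$, Jensen's inequality gives $s_r(p)\ge s_2(p)^{r-1}$. Let $c(\pi)$ be the number of cycles of $\pi$. By (3),

$$n!\,h_n(p)\ge\sum_{\pi\in S_n}s_2(p)^{n-c(\pi)}=\prod_{j=1}^{n-1}\big(1+js_2(p)\big).$$

The right side is convex in $s_2(p)$, so taking expectations gives the lower bound. Equality holds when $p$ is uniform on $1/\sigma$ points. This choice is realized by an ESB, by Theorem 3.1(ii).

Every permutation other than the identity contributes at most $s_2(p)$ to (3). This gives the upper bound. To approach it, let $p=(1,0,\dots)$ with probability $t_k$, and let $p$ be uniform on $k$ points otherwise, where $t_k+(1-t_k)/k=\sigma$. Then let $k\to\infty$. ∎

### C.3 Proof of Theorem 3.3

(i) Let $C_i=(i,i+1]$, so that $m_i=\eta_0(C_i)$. If the indices of the intervals containing $y_1,\dots,y_n$ are non-decreasing, then $y_{j+1}\ge y_j-1$ for all $j<n$. By (3), and Jensen's inequality conditionally on the $\mathcal E_i$,

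$$P_n\ge\frac1{n!}\mathbb E\Big[\Big(\sum_i\eta(C_i)\mathcal E_i\Big)^n\Big]\ge\frac1{n!}\mathbb E\Big[\Big(\sum_im_i\mathcal E_i\Big)^n\Big]=h_n(m).$$

(ii) The density $f$ of $\eta_0$ is proportional to $(y-1)^{b-1}y^{-a-b}$, which is strictly log-convex when $b\le1$. Let $F_i$ be the distribution function on $(0,1)$ with density $f_i(x)=f(i+x)/m_i$. The ratio $f_{i+1}/f_i$ is strictly increasing, so $F_{i+1}<F_i$ on $(0,1)$.

For a single uniform variable $U$, set

$$z_i=i+F_i^{-1}(U),\qquad\eta=\sum_im_i\delta_{z_i}.$$

Then $\mathbb E[\eta]=\eta_0$, and $z_{i+1}-z_i>1$ for all $i$, almost surely. By (2), the first $n$ weights are ordered exactly when the indices of the sampled atoms are non-decreasing. This has probability $h_n(m)$. ∎

### C.4 Proof of Corollary 4.1

The bound follows from Corollary 3.2 and $\sigma\ge\rho$. For $\rho=1/k$, take $\nu=k^{-1}\sum_{i\le k}\delta_{\xi_i}$ with independent $\xi_i\sim\mathsf{Be}(1,\theta)$. As $\theta\to\infty$, the variables $\theta\xi_i$ converge in law to independent exponential variables. With probability tending to one, the points $1/\xi_i$ are then at mutual distances above one. Hence $P_n\to h_n(1/k,\dots,1/k)$, which is the stated bound. ∎

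### C.5 Proof of Theorem 4.2

If $y_1,\dots,y_n$ lie in a fixed closed unit interval of $\eta_0$-mass $Q$, the first $n$ weights are ordered. This event has probability $\mathbb E[Q^{L_n}]$.

For the upper bound, put

$$Z=a_2(\eta)=(\eta\otimes\eta)\{(y,y'):y<y'-1\}.$$

Given $\nu$, ascents at odd positions are independent, each with probability $Z$. So, with $k=\lfloor n/2\rfloor$ and $n\ge2$,

$$\mathbb P[N\ge n\mid\nu]\le(1-Z)^k\le e^{-nZ/3}.\tag{10}$$

Let $B_1=(-\infty,x-1)$ and $B_2=(x+1,\infty)$. One of $[x,\infty)$ and $(-\infty,x]$ has $\eta$-mass at least $1/2$. Hence $Z\ge\frac12\min_i\eta(B_i)$, and

$$P_n\le\sum_{i=1}^2\mathbb E\big[(1-\tfrac12\eta(B_i))^k\big]=\sum_{i=1}^2\mathbb E\prod_{j\le k}\big(1-\tfrac12\mathbf 1_{B_i}(y_j)\big).$$

Keep only one factor for each distinct value, and condition on the pattern of ties. Each expectation is then at most $\mathbb E[(1-\delta/2)^{L_k}]$. ∎

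### C.6 Proof of Theorem 5.1

(i) Let $\Lambda(\lambda)=\mathbb E[e^{-\lambda Z}]$ for $\lambda>0$. In this part, $C$ denotes finite constants that depend only on $\beta$.

*Step 1: reduction to $\Lambda$.* By Theorem 3.1 and $Z=e_2(p)$,

$$\mathbb P[N\ge n\mid\nu]=h_n(p)\ge s_n(p)\ge s_2(p)^{n-1}=(1-2Z)^{n-1}.$$

This is at least $e^{-3nZ}$ when $Z\le1/4$. Hence $\Lambda(3n)\le P_n+e^{-3n/4}$. Also,

$$P_n\ge\mathbb P[v_1=\dots=v_n]=\prod_{j<n}\frac j{j+\beta}\ge(en)^{-\beta},$$

so $e^{-3n/4}\le CP_n$. Together with (10), this gives

$$C^{-1}\Lambda(3n)\le P_n\le\Lambda(n/3),\qquad n\ge2.$$

The case $n=1$ is trivial. In view of (7), it suffices to prove

$$C^{-1}R(\beta\log\lambda)\le\Lambda(\lambda)\le CR(\beta\log\lambda).\tag{11}$$

Let $\mathcal E_0$ be an independent standard exponential variable, and put

$$S=\mathcal E_0+G(\mathbb R),\qquad\eta=(\mathcal E_0\delta_{Y_0}+G)/S.$$

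By conjugacy (Ferguson, 1973), $(\eta,Y_0)$ has the joint law of a Dirichlet process with parameter $\beta\eta_0$ and one draw from it. Moreover, $S\sim\mathsf{Ga}(1+\beta,1)$ is independent of $(\eta,Y_0)$.

*Step 2: the upper bound in (11).* Call $y$ central if both $\eta((-\infty,y])$ and $\eta([y,\infty))$ are at least $1/3$. The central points have $\eta$-mass at least $1/3$. Therefore

$$\varepsilon_\beta\,\Lambda(\lambda)\le3\,\mathbb E\big[e^{-\lambda Z};\ Y_0\text{ central},\ S\le1\big].$$

On the event displayed, suppose that $|Y_i-Y_j|>1$. If $i,j\ge1$, then $Z\ge J_iJ_j$. If $j=0$, then $Z\ge J_i/3$, because $Y_0$ is central. By (6), in both cases $Z\ge e^{-(T_i+T_j)/\beta}/9$. Thus $Z\ge e^{-\tau/\beta}/9$ on this event.

With a further independent standard exponential variable $\mathcal E$, inequality (7) gives

$$\mathbb E\exp\{-\lambda e^{-\tau/\beta}/9\}=\mathbb E\big[R(\beta\log\lambda-\beta\log(9\mathcal E))\big]\le\mathbb E\big[(1\vee9\mathcal E)^\beta\big]\,R(\beta\log\lambda).$$

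This proves the upper bound.

*Step 3: the lower bound in (11).* Condition on $Y_0=y_0$. For a path $X$, let $\bar X(s)=X(s)$ for $s\le y_0$, and $\bar X(s)=1$ for $s>y_0$.

A pair with $y<y'-1$ satisfies $y<y_0-1$ or $y'>y_0$. On $\{\mathcal E_0\ge1\}$ we have $\eta\le G$ away from $y_0$. Since also $\eta(\mathbb R)=1$, on this event

$$Z\le A(y_0-1)+\int_{(y_0,\infty)}\bar A(y-1)\,G(dy).$$

The path $\bar A$ depends only on $G$ to the left of $y_0$. Integrate out $G$ to the right of $y_0$ using (5), and then apply Lemma B.1. This gives

$$\mathbb E[e^{-\lambda Z}\mid Y_0=y_0]\ge e^{-1}\varepsilon_\beta\,\mathbb E\exp\Big\{-\lambda M(y_0-1)-\beta\int_{y_0}^\infty\log\big(1+\lambda\bar M(y-1)\big)\eta_0(dy)\Big\}.$$

Since $\log(1+x)\le\log2+\log^+x$, the last expectation is at least

$$e^{-1}2^{-\beta}\,\mathbb E\Big[\mathbf 1\{\lambda M(y_0-1)\le1\}\exp\Big\{-\beta\int_{y_0}^\infty\log^+\big(\lambda\bar M(y-1)\big)\eta_0(dy)\Big\}\Big].\tag{12}$$

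Given the points with marks below $y_0$, the exponential in (12) is the probability that no $j$ satisfies both

$$Y_j>y_0\qquad\text{and}\qquad T_j\le\beta\log\big(\lambda\bar M(Y_j-1)\big).$$

Now $\bar M(s)=\max\{e^{-T_i/\beta}:i\ge0,\ Y_i<s\}$. So if $\tau>\beta\log\lambda$, there is no such $j$, and also $\lambda M(y_0-1)\le1$. The expectation in (12) is therefore at least $\mathbb P[\tau>\beta\log\lambda\mid Y_0=y_0]$. Integrating over $y_0$ completes the proof of (11).

(ii) Now realize $\eta=G/G(\mathbb R)$, with the same points $(T_i,Y_i)_{i\ge1}$ for all $\beta$. By (6), once $\beta\le T_1$, the variable $Z$ is within a factor $e^4$ of

$$\sum_{i,j\ge1:\ Y_i<Y_j-1}e^{-(T_i+T_j)/\beta}\Big/\Big(\sum_{i\ge1}e^{-T_i/\beta}\Big)^2.$$

The $\ell^r$ norm of a summable family tends to its maximum as $r\to\infty$. Hence, almost surely as $\beta\to0$,

$$-\beta\log Z\to\tau'=\inf\{T_i+T_j-2T_1:\ i,j\ge1,\ |Y_i-Y_j|>1\}.$$

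The variable $\tau'$ has the law of $\tau$, which has no finite atoms.

Take $n=\lfloor e^{t/\beta}\rfloor+1$. By the union bound and (10), $\mathbb P[N\ge n\mid\nu]$ lies between $1-nZ$ and $e^{-nZ/3}$. It therefore converges almost surely to $\mathbf 1\{\tau'>t\}$. Bounded convergence proves (ii).

(iii) Take Laplace transforms in (9). The transform of $g_y$ is $1/(s+1-q(y))$. For fixed $y_1$, summing over $k$ the integrals in $y_2>\dots>y_k$ gives the stated exponential.

(iv) Since $q\le Q$, formula (8) gives

$$\int e^{-(1-q(y))t}\eta_0(dy)\le R(t)\le e^{-(1-Q)t}\sum_{k\ge1}\frac{t^{k-1}}{k!(k-1)!}\le e^{-(1-Q)t+2\sqrt t}.$$

The function $q$ is continuous and vanishes at infinity, so it has a largest maximizer $y$. For each $\epsilon>0$ we have $\eta_0((y,y+\epsilon))>0$, since otherwise $q(y+\epsilon)\ge q(y)$. Thus $Q$ is the $\eta_0$-essential supremum of $q$. It follows that $R(t)=e^{-(1-Q)t+o(t)}$, and (i) gives the claim. ∎

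### C.7 Proof of Theorem 5.2

*The maximum of $q$.* We have $q'(y)=f(y+1)-f(y)$ for $y>1$. If $\theta\le1$, then $f$ is strictly decreasing. So $q$ has the unique maximizer $y_*=1$, and $Q=2^{-\theta}$.

If $\theta>1$, then $f(1)=0$. With $\bar y=(\theta+1)/2$, the derivative $f'$ is positive on $(1,\bar y)$ and negative on $(\bar y,\infty)$. Hence $q'>0$ on $[1,\max(1,\bar y-1)]$, $q'<0$ on $[\bar y,\infty)$, and $q''<0$ in between. So $q'$ has a unique zero $y_*>1$, which maximizes $q$, and

$$\kappa=-q''(y_*)=f'(y_*)-f'(y_*+1)>0.$$

*Reduction to a convolution series.* For an interval $I$, define

$$u_I(t)=\int_Ie^{-(Q-q(y))t}\eta_0(dy),\qquad U_I=\sum_{k\ge1}\frac{u_I^{*k}}{k!}.$$

Let $I_1=(1,\infty)$ and $I_0=I_1\cap[y_*-\frac12,y_*+\frac12]$. By (8),

$$U_{I_0}(t)\le e^{(1-Q)t}R(t)\le U_{I_1}(t).$$

By Theorem 5.1(i), it suffices to find the order of $U_I(t)$ for both intervals and then put $t=\beta\log n$. Fix $I\in\{I_0,I_1\}$ and drop the subscript.

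*The case $\theta\le1$.* The substitution $x=F(y)$ gives $u(t)=\int_0^{x_0}e^{-tD(x)}dx$, where $x_0=\eta_0(I)$ and

$$D(x)=x+2^{-\theta}-(2-x^{1/\theta})^{-\theta}.$$

The function $D$ is continuous and positive on $(0,1]$. Near zero, $D(x)=x/\chi+O(x^{1+\epsilon})$ for some $\epsilon>0$, where $\chi=1$ if $\theta<1$ and $\chi=4/3$ if $\theta=1$. Consequently $tu(t)$ is bounded and tends to $\chi$.

Moreover, $|(s+D(x))^{-1}-(s+x/\chi)^{-1}|\le Cx^{\epsilon-1}$ uniformly in $s>0$. By dominated convergence, the Laplace transform of $u$ satisfies

$$\hat u(s)=\int_0^{x_0}\frac{dx}{s+D(x)}=\chi\log(1/s)+C_0+o(1),\qquad s\downarrow0,$$

for some real $C_0$. Hence $\hat U(s)=e^{\hat u(s)}-1\sim e^{C_0}s^{-\chi}$. Karamata's Tauberian theorem (Bingham et al., 1987, Theorem 1.7.1) then gives $\int_0^tU\sim e^{C_0}t^\chi/\Gamma(1+\chi)$.

Multiplication by $t$ obeys the product rule with respect to convolution. Applying this to the series for $U$, we get

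$$tU(t)=tu(t)+\int_0^t(t-r)u(t-r)U(r)\,dr.$$

Since $tu(t)$ is bounded above, and bounded away from zero on $[1,\infty)$,

$$c\int_0^{t-1}U\le tU(t)\le C\Big(1+\int_0^tU\Big)$$

for some $c>0$. Thus $U(t)\asymp t^{\chi-1}$, which proves the first two cases.

*The case $\theta>1$.* The point $y_*$ is interior to $I$, and $f$ and $q$ are smooth near it. The function $Q-q$ is bounded away from zero outside any neighbourhood of $y_*$. Laplace's method gives

$$u(t)=\frac b{\sqrt{\pi t}}+r(t),\qquad b=\pi f(y_*)\sqrt{2/\kappa},\qquad|r(t)|\le C\min(t^{-1/2},t^{-3/2}).$$

The bound for small $t$ holds because $u\le1$.

The convolution series of the first term is

$$\omega(t)=\sum_{k\ge1}\frac{b^kt^{k/2-1}}{k!\,\Gamma(k/2)}.$$

By Wright (1935), $\sum_{k\ge1}z^k/\{k!\,\Gamma(k/2)\}$ is asymptotic to a positive constant times $z^{1/3}\exp\{3(z/2)^{2/3}\}$ as $z\to\infty$. Since $3(b/2)^{2/3}=c_\theta$,

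$$\omega(t)\sim C_1t^{-5/6}\exp\{c_\theta t^{1/3}\},\qquad C_1>0.\tag{13}$$

Let $\psi=\sum_{k\ge1}r^{*k}/k!$. As $r$ is integrable, so is $\psi$, and $1+\int\psi=\exp\{\int r\}$. The function $|r|*|r|$ is bounded, and

$$\|r^{*k}\|_\infty\le\big\||r|*|r|\big\|_\infty\,\|r\|_1^{k-2},\qquad k\ge2.$$

Hence $\psi$ is bounded on $[1,\infty)$. The binomial theorem for convolutions gives

$$U=\omega+\psi+\omega*\psi.$$

Since $\omega$ is integrable on $(0,1)$, it follows that

$$\frac{U(t)}{\omega(t)}=1+\int_0^{t-1}\frac{\omega(t-x)}{\omega(t)}\psi(x)\,dx+O\Big(\frac1{\omega(t)}\Big).$$

By (13), the ratio in the integral tends to one for each fixed $x$, and is uniformly bounded for $0\le x\le t-1$. Dominated convergence gives $U(t)/\omega(t)\to\exp\{\int r\}>0$. With (13), this proves the third case. ∎

### C.8 Proof of Corollary 5.3

Here $Q$ and $1-\delta/2$ lie in $(0,1)$, with $x=3$ in Theorem 4.2. So it suffices to estimate $\mathbb E[z^{L_n}]$ for fixed $z\in(0,1)$.

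(i) Let $X_1,X_2,\dots$ be i.i.d. with $\mathbb P[X_1=j]=\alpha(1-\alpha)_{j-1}/j!\le Cj^{-1-\alpha}$, $j\ge1$. Summing the Pitman–Yor partition probabilities (Pitman, 2006) over partitions with $k$ blocks gives

$$\mathbb P[L_n=k]=\frac{(1+\beta/\alpha)_{k-1}}{\alpha\,k!}\,\frac{n!}{(1+\beta)_{n-1}}\,\mathbb P[X_1+\dots+X_k=n].$$

If the sum equals $n$, some summand is at least $n/k$. Conditioning on the other summands bounds the last probability by $Ck(n/k)^{-1-\alpha}$. Hence

$$\mathbb P[L_n=k]\le Ck^{1+\alpha+\beta/\alpha}\,n^{-\alpha-\beta},$$

and $\mathbb E[z^{L_n}]=O(n^{-\alpha-\beta})$. The matching lower bound follows from $\mathbb P[L_n=1]=(1-\alpha)_{n-1}/(1+\beta)_{n-1}$.

(ii) Choose $B$ with $\nu_0(B)=z$, so that $\mathbb E[z^{L_n}]=\mathbb E[\nu(B)^n]$. We can write $\nu(B)=X/(X+X')$ with $X$ and $X'$ independent. Each has a density proportional to $x^{-3/2}\exp\{-(x+a^2/x)/2\}$, for its own $a>0$ (Lijoi et al., 2005). Thus $-\log\mathbb P[X\ge t]\asymp t$ and $-\log\mathbb P[X'\le1/t]\asymp t$.

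Take $t=n^{1/3}$. If both events occur, then $\nu(B)^n\ge(1+t^{-2})^{-n}\ge e^{-t}$. If neither occurs, then $\nu(B)^n\le(1+t^{-2})^{-n}\le e^{-t/2}$. Hence $-\log\mathbb E[z^{L_n}]\asymp n^{1/3}$. ∎
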